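\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\MMS}{\mathsf{MMS}}

\title{\bf Online Chore Division with Bundle-Level Upgrades:\\ Beating Factor 2 for Nondecreasing Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible chores arrive online and must be divided among $n$ agents with additive costs. Huang and Teh proved that $2-1/n$ is the optimal deterministic maximin share (MMS) factor when each earlier chore may be replaced only by one that is no more costly. Their lower bound uses costs that increase with arrival order. They left open the optimal factor under \emph{bundle-level upgrades}, which protect only total costs.

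We prove two results about this weaker rule. First, when every agent's costs are nondecreasing in arrival order, a deterministic algorithm without predictions maintains $(2-\eps)$-MMS for all $n$, where $\eps>0$ is a very small absolute constant. The agents' cost functions may differ. Second, the optimal factor is still exactly $2-1/n$, for arbitrary or for nondecreasing costs, if just one fixed agent refuses to have her chores replaced by fewer chores. This extends the Huang--Teh theorem to a weaker recourse requirement. For unrestricted bundle-level upgrades and arbitrary arrival orders, the optimal factor remains open.
\end{abstract}

\section{Introduction}
Members of a support team often trade tickets after they have been assigned. One person takes a new, difficult ticket, and a colleague takes two of her older ones in return. Such a trade can benefit both when they disagree about the effort involved. A platform that assigns work online must decide which trades to permit, and this choice determines how fair it can be.

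\citet{chores} formalize the choice through \emph{upgrade recourse}. Under \emph{item-level} upgrades, each chore that an agent holds needs its own replacement of no greater cost, so the trade above is forbidden. Their main result is that the optimal deterministic approximation of the maximin share (MMS) under this rule is $2-1/n$. An adaptation of round robin attains this factor. The matching lower bound holds even when every agent's costs increase with arrival order.

Under \emph{bundle-level} upgrades, only the total cost of an agent's earlier commitments is protected. Huang and Teh show that $2-1/n$ is still optimal for $n\le3$, for ordinal algorithms, and for algorithms that maintain envy-freeness up to one chore (EF1). For general algorithms and $n\ge4$, they place the optimal factor in $[\sqrt3,2-1/n]$. This leads to our question: \emph{Which restriction on trades is responsible for the factor $2-1/n$, and can the factor be improved once that restriction is lifted?}

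\subsection{Our Results}
All algorithms are deterministic and receive no predictions. We call an instance \emph{monotone} if each agent's costs are nondecreasing in arrival order. Table~\ref{tab:results} collects the bounds.

Section~\ref{sec:algorithm} gives an algorithm with bundle-level upgrades that maintains $(2-\eps)$-MMS on monotone instances, for an absolute constant $\eps>0$ (Theorem~\ref{thm:upper}). Hence, for large $n$, the bundle-level rule is strictly more powerful on a class that contains the hard instances for the item-level rule. Our constant is $\eps=10^{-430}$ and is not optimized, so the separation is qualitative: the stated bound is below $2-1/n$ only for $n>1/\eps$.

Section~\ref{sec:lower} strengthens the theorem of Huang and Teh for every $n\ge2$. Suppose that all bundle-level upgrades are allowed, except those that replace the chores of one fixed agent by fewer chores. Then the optimal factor is still $2-1/n$, on arbitrary and on monotone instances (Theorem~\ref{thm:lower}). The lower bound therefore needs no chore-by-chore comparison for any agent. On monotone instances with many agents, our two theorems show that this single restriction on bundle size decides whether $2-1/n$ can be beaten.

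\begin{table}[ht]
\centering
\caption{Optimal deterministic MMS factors. The $\sqrt3$ bounds, for $n\ge4$, are due to \citet{chores}, whose construction is monotone.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Recourse & Instances & Factor & Result\\
\midrule
Item-level & All, or monotone & $2-1/n$ & \citet{chores}\\
Bundle-level, no merging for agent $1$ & All, or monotone & $2-1/n$ & Theorem~\ref{thm:lower}\\
Bundle-level & Monotone & in $[\sqrt3,2-\eps]$ & Theorem~\ref{thm:upper}\\
Bundle-level & All & in $[\sqrt3,2-1/n]$ & \citet{chores}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Upgrade recourse originates with \citet{goods}, who show for goods that several-for-one exchanges improve the optimal MMS factor. For chores without recourse, no deterministic algorithm guarantees a factor below $n$~\citep{seddighin,song}. Our lower bound adapts the construction of \citet[Theorem~4.1]{chores}. We keep their way of blocking $n-1$ agents and their final sequence of large chores, and we change the costs to exclude the additional exchanges.

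With identical costs, MMS is the optimal makespan, and $2-1/n$ is the ratio of list scheduling~\citep{graham}. \citet{bartal} first obtained a ratio bounded away from $2$, and \citet{fleischer} reached $1.9201$ for many machines. We borrow from this literature the idea of keeping a machine lightly loaded in case a large job arrives. Those algorithms rely on common job sizes, whereas our agents can disagree about which chores are large and which bundles are light. We also use the top-trading envy cycles of \citet{bhaskar}.

\section{Model and Upgrade Recourse}
Chores $d_1,d_2,\dots$ arrive one at a time, and $D^{(t)}$ denotes the first $t$ of them. Each agent $i\in[n]$, where $n\ge2$, has a nonnegative additive cost function $c_i$. After seeing all costs of $d_t$, the algorithm outputs a partition $(A_1^{(t)},\dots,A_n^{(t)})$ of $D^{(t)}$. It does not know the number of chores. The instance is \emph{monotone} if $c_i(d_1)\le c_i(d_2)\le\cdots$ for every $i$.

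\subsection{Fairness}
The share $\MMS_i(D)$ is the minimum of $\max_jc_i(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $D$. An algorithm \emph{maintains $\beta$-MMS} if $c_i(A_i^{(t)})\le\beta\MMS_i(D^{(t)})$ for all $i$ and $t$. We use three standard lower bounds on $\MMS_i(D)$: the cost of any one chore, the average $c_i(D)/n$, and twice the $(n+1)$st largest cost.

\subsection{Upgrade Recourse}
\begin{definition}
The update at time $t$ is a \emph{bundle-level upgrade} if there are an agent $r$ and a chore $h\in A_r^{(t)}$ such that the sets $R_i=A_i^{(t)}\setminus\{h\}$ satisfy $c_i(R_i)\le c_i(A_i^{(t-1)})$ for all $i$. It has \emph{no merging for agent $1$} if $r$ and $h$ can be chosen so that also $|R_1|\ge|A_1^{(t-1)}|$.
\end{definition}

In particular, one may reallocate the old chores without raising anyone's cost and then give the arrival to any agent.

An \emph{item-level} upgrade requires, for every $i$, an injection from $A_i^{(t-1)}$ to $A_i^{(t)}$ that maps each chore to one of no greater cost to $i$. Taking $h$ to be the unique chore outside the images shows that it is a bundle-level upgrade with no merging. The converse fails: the latter rule permits replacing costs $3,3$ by costs $1,4$.

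\begin{theorem}[{\citealp[Theorem~3.2]{chores}}]
\label{thm:rr}
Round-robin insertion uses item-level upgrades and maintains $(2-1/n)$-MMS on every instance.
\end{theorem}

\section{Maintaining Fairness with a Reserve}
\label{sec:algorithm}

\begin{theorem}
\label{thm:upper}
Let $\eps=10^{-430}$. For every $n\ge2$, a deterministic algorithm with bundle-level upgrades and no predictions maintains $(2-\eps)$-MMS on all monotone instances.
\end{theorem}

Throughout, we fix
\[
a=\frac1{700},\qquad K=200,\qquad b=\frac a2(0.45)^{2K},\qquad \delta=\frac b4,\qquad g_0=\lceil8/b\rceil.
\]

\subsection{Reducing to Groups of Constant Size}
Consider a group of $g\ge g_0$ agents with its own monotone stream of chores. We name these chores by their \emph{steps} $1,2,\dots$. Let $x_i(t)$ be agent $i$'s cost for chore $t$, with $x_i(t)=0$ for $t\le0$. Put
\[
S_i(t)=\sum_{t'\le t}x_i(t'),\qquad
\mu_i(t)=\max\Big\{x_i(t),\ \frac{S_i(t-1)}g,\ 2x_i(t-g)\Big\}.
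\]
We drop the subscript when the agent is clear.

\begin{proposition}
\label{prop:group}
The group has an online algorithm that, at each step $t$, reallocates old chores without raising anyone's cost and then gives chore $t$ to one agent. That agent's resulting cost is at most $\big(2-\frac{\delta}{g+1}\big)\mu(t)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eps_0=\delta/(g_0+2)$ and $n_0=\lceil10(g_0+1)/\eps_0\rceil$. Then $g_0^2\le n_0<10^{430}$. For $n<n_0$, use Theorem~\ref{thm:rr}. Otherwise, split the agents into groups of sizes $g_0$ and $g_0+1$.

We distribute the arrivals evenly among the groups. If there are $q>0$ groups of size $g$, assign the points of the lattice $\frac1{gq}\mathbb Z$ to them cyclically. Shift one lattice by an irrational number so that the two are disjoint. Send $d_j$ to the group that owns the $j$th positive point, and run Proposition~\ref{prop:group} in each group. Every update is then a bundle-level upgrade.

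Suppose a group of size $g$ receives the arrivals $\rho_1<\rho_2<\cdots$. Its points are $1/g$ apart. A half-open interval of length $1/g$ contains at least $n/g-2$ points in total, and one of length $1$ contains exactly $n$. Hence $\rho_{t+1}-\rho_t\ge n/g-2$ and $\rho_{t+g}=\rho_t+n$.

Fix a member $i$ and let $M=\MMS_i(D^{(\rho_t)})$. Monotonicity gives $(n/g-2)S_i(t-1)\le c_i(D^{(\rho_t)})\le nM$. For $t>g$, the last $n+1$ arrivals each cost at least $x_i(t-g)$, so $2x_i(t-g)\le M$. Also $x_i(t)\le M$. Therefore
\[
\mu_i(t)\le\frac n{n-2g}M\le\Big(1+\frac{\eps_0}4\Big)M.
\]
The recipient of each arrival thus has cost at most $(2-\eps_0)(1+\eps_0/4)\le2-\eps$ times her MMS. No other agent's cost rises, and shares never decrease.
\end{proof}

\subsection{The Reserve Algorithm}
The algorithm keeps one agent able to accept any chore, while the other $g-1$ take turns. We need three conditions. An agent whose bundle costs her $\ell$ is
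\begin{itemize}
\item \emph{light at $t$} if $S(t)\ge(g+\delta)\ell$;
\item \emph{safe at $t$} if she is light at $t$, or if both $x(t+1-g)\ge0.55\ell$ and $S(t-1)\ge(g-1)\ell$;
\item \emph{ready at $t$} if $S(t-1)\ge(g-1)\ell+\max\{a\ell/2,\ a\ell-20g\,x(t)\}$.
\end{itemize}
Each condition persists when $t$ grows or $\ell$ shrinks. An agent who is safe at $t$ is both ready and light at $t+1$. Indeed, in the second case of safety, $S(t)\ge(g-0.45)\ell$ and $S(t+1)\ge(g+0.1)\ell$.

There are $g$ bundles, one per agent, and they keep their identities when they change hands. One bundle is the \emph{reserve}, whose holder we denote by $s$. The others form a queue. To \emph{serve} a bundle (or its holder) at step $t$ is to add chore $t$ to it and put it at the back of the queue. The \emph{age} of a bundle at step $t$ is $t$ minus the step at which it was last served. The \emph{head} is the oldest queue bundle, so its age is at least $g-1$. To \emph{replace the reserve by $B$} is to serve the reserve, remove $B$ from the queue, and make $B$ the reserve.

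Initially, each bundle holds one dummy chore of cost zero. We regard the reserve as served at step $1-g$ and the queue bundles as served at steps $2-g,\dots,0$. The variable $w$, initially $0$, records the last step at which the reserve was replaced or fed (Rule~1 below).

\paragraph{Algorithm.}
At step $t$, apply the first rule that is possible, breaking ties in a fixed way. Unless stated otherwise, conditions refer to costs before chore $t$ is added.
\begin{enumerate}
\item If $t\ge w+7g$, try to \emph{feed} the reserve as follows. Feeding changes neither the queue order nor the times of last service.
\begin{enumerate}
\item If $s$ would be light at $t$ after receiving chore $t$, add it to the reserve.
\item Otherwise, look for a queue bundle, with holder $i$, that contains a pair $X$ of chores later than $t-6g$ such that $c_i(X)\ge x_i(t)$ and $s$ would be light at $t$ after receiving $X$. Move $X$ to the reserve and put chore $t$ in $i$'s bundle.
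\end{enumerate}
\item If the holder of the head is safe at $t$, replace the reserve by the head.
\item If the head has age $g-1$, look for a nonempty set $G$ of queue agents and a permutation of their bundles that raises nobody's cost and leaves each member ready or safe at $t$. We allow $|G|>1$ only if $t\le w+g$. Apply the permutation. If some member is now safe at $t$, replace the reserve by her bundle. Otherwise, serve any member.
\item Serve the head.
\end{enumerate}

By construction, the holder of the reserve after step $t$ is safe at $t$. The main task is to show that repeated uses of Rule~4 never overload an agent.

\begin{lemma}
\label{lem:credit}
If an agent is served at step $t$, and her cost just before chore $t$ is added is $\ell$, then
\begin{align}
S(t-1)&\ge(g-1+b)\ell,\label{eq:first}\\
S(t-1)&\ge(g-1+a)\ell-21g\,x(t).\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:group}]
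We implement Rule~1(b) in two stages. At step $t$, we give chore $t$ to $s$. At the start of the group's next update, $s$ and $i$ exchange chore $t$ for $X$. This does not raise $i$'s cost. It lowers the cost of $s$, because Rule~1(a) failed and so $c_s(X)<x_s(t)$. Every update now has the required form. Outside this proof, we regard the exchange as already made.

Let $\ell$ be the cost of the recipient of chore $t$ just before she receives it. There are two cases.

If she holds the reserve, she is safe at $t-1$. Then $\ell\le\frac g{g+\delta}\mu(t)$ or $\ell\le\mu(t)/1.1$. Adding $x(t)\le\mu(t)$ gives the bound.

Otherwise, she is served by Rule~3 or~4 and is not light at $t$. With \eqref{eq:first}, this gives $x(t)<(1+\delta-b)\ell$ and $\ell\le\frac g{g-1}\mu(t)$. Since $g\ge8/b$,
\[
\ell+x(t)\le\Big(2-\frac{3b}4\Big)\frac g{g-1}\mu(t)\le(2-\delta)\mu(t).\qedhere
\]
\end{proof}

\subsection{Comparing the Bundles}
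We first show that every agent sees all bundles grow at comparable rates. Nothing in this subsection uses Lemma~\ref{lem:credit}.

\begin{lemma}
\label{lem:age}
Every queue bundle has age at most $g+1$.
\end{lemma}
\begin{proof}
Rules~2 and~4 remove the head from the front, so they do not increase the largest age in the queue. Rule~3 leaves it at most $g$, and a feed raises it by one. While it exceeds $g-1$, every step other than a feed removes the head. It therefore returns to $g-1$ within $g-1$ steps after a feed, and then stays at most $g$ until the next feed. Feeds are at least $7g$ steps apart.
\end{proof}

Call step $t$ \emph{stalled} if $t\ge w+7g$ but Rule~1 is impossible. With her current bundle, $s$ is light at $w+1$. Hence she would be light at $t$ after receiving any set $X$ with
\begin{equation}
\label{eq:cover}
(g+1)c_s(X)\le S_s(t)-S_s(w+1).
\end{equation}

\begin{lemma}
\label{lem:growth}
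If step $t$ is stalled, then $x_j(t)\ge2x_j(t-6g)$ for every agent $j$.
\end{lemma}
\begin{proof}
Since \eqref{eq:cover} fails for $X=\{t\}$, we have $(g+1)x_s(t)>6g\,x_s(t-6g)$. This settles $j=s$.

Any other agent $j$ holds a bundle that has been in the queue since step $w$. By Lemma~\ref{lem:age}, it was served twice in $(t-6g,t-3g]$. No feed has occurred since, so it still contains this pair $X$. The pair satisfies \eqref{eq:cover}, because $(g+1)c_s(X)\le3g\,x_s(t-3g)\le S_s(t)-S_s(t-3g)$. As Rule~1(b) is impossible, $x_j(t)>c_j(X)\ge2x_j(t-6g)$.
\end{proof}

\begin{lemma}
\label{lem:compare}
Fix an agent $j$, a current bundle $B$, and a completed step $\tau$.
\begin{enumerate}
\item[(i)] The chores of $B$ that arrived by step $\tau$ cost $j$ at most $5x_j(\tau)+5S_j(\tau)/g$.
\item[(ii)] If $B$ was served at $\tau$ and has been neither served nor fed since, then $c_j(B)\ge S_j(\tau)/(56g)$.
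\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:age}, any block of $g+1$ consecutive steps serves at least $g-1$ distinct bundles, so it serves $B$ at most three times. A feed at step $t$ adds at most two chores to $B$, both from $(t-6g,t]$, and a block meets at most one such interval. Thus $B$ contains at most five chores from each block.

Cut time into blocks backward from $\tau$. A chore of the latest block costs at most $x_j(\tau)$. A chore of any other block costs at most the average of the following block. Summing proves (i).

(ii) An \emph{event} is a step $T$ at which $B$ is served, or is fed as the reserve. Its \emph{mark} is $T$ for a service and $T-6g$ for a feed. Marks increase from one event to the next. An event with mark $\sigma$ adds a chore of cost at least $x_j(\sigma)$. Chores leave $B$ only in pairs, by Rule~1(b). Each such pair is replaced by a later chore, which costs at least half as much as the pair and is too old to be moved by any subsequent feed. Therefore
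\[
c_j(B)\ge\frac12\sum_{\text{marks }\sigma}x_j(\sigma).
\]
The first mark is at most $0$ and the last is $\tau$. It remains to show that consecutive events $T'<T$, with marks $\sigma'<\sigma$, satisfy $S_j(\sigma)-S_j(\sigma')\le28g\,x_j(\sigma)$.

If $B$ stayed in the queue between them, this follows from Lemma~\ref{lem:age}. Otherwise, $B$ is the reserve at step $T$, and the value of $w$ at that step is at most $T'+g+1$. The interval $(\sigma',w+7g)$ contains at most $14g+1$ steps. All steps in $[w+7g,T)$ are stalled. By Lemma~\ref{lem:growth}, those up to $\sigma$ have total cost at most $6g(1+\frac12+\frac14+\cdots)x_j(\sigma)=12g\,x_j(\sigma)$. Allowing one more chore for step $T$ gives at most $(26g+2)x_j(\sigma)$.
\end{proof}

\subsection{Bounding the Cost of a Served Agent}
\label{sec:credit}
We prove Lemma~\ref{lem:credit} by induction on $t$. Both inequalities are immediate for a ready agent. Suppose, then, that $u$ is served at step $t$ without being ready.

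Every agent is ready at her first service. An agent is also ready at a service if, since her previous one, she has held the reserve or belonged to a set $G$ in Rule~3. Let $t_0$ be the last service at which $u$ was ready, and let $t_1<\dots<t_r=t$ be her later services. These later services all use Rule~4, and $u$ has held the same queue bundle since $t_0$. In particular, $t_{k+1}-t_k\ge g-1$.

All costs in this subsection are those of $u$. Put $z_k=x(t_k)$. Let $v_0$ be her cost just before chore $t_0$ is added, and let $v_k=v_0+z_0+\dots+z_{k-1}$. Her cost just before $t_k$ is at most $v_k$, since Rule~1(b) cannot raise it. Define
\[
Q_k=S(t_k-1)-(g-1)v_k,\qquad
e_k=Q_{k+1}-Q_k=\sum_{t'=t_k}^{t_{k+1}-1}x(t')-(g-1)z_k\ge0.
\]
Readiness at $t_0$ gives $Q_0\ge\max\{av_0/2,\ av_0-20gz_0\}$. The next lemma shows that $Q_k$ is replenished regularly.

\begin{lemma}
\label{lem:surplus}
Assume that Lemma~\ref{lem:credit} holds before step $t_r$. Then any $K$ consecutive indices in $\{2,\dots,r-1\}$ include an index $k$ with $e_k\ge z_{k-2}$.
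\end{lemma}

The idea is that if the reserve is replaced during these turns, a top-trading cycle makes Rule~3 possible at a turn of $u$. If it is not replaced, the failure of all exchanges forces another agent to become ready. Appendix~\ref{app:surplus} gives the full proof.

\begin{proof}[Proof of Lemma~\ref{lem:credit}]
Let $r'=\max\{0,r-2K\}$. Split $2,\dots,r-1$ into $N=\max\{0,\lfloor(r-2)/K\rfloor\}$ full blocks of length $K$, followed by a remainder. By Lemma~\ref{lem:surplus}, block $p\in\{0,\dots,N-1\}$ contributes at least $z_{pK}$ to $\sum_ke_k$. If $r'>0$, then $(N-1)K\ge r'-1$. Since the $z_k$ are nondecreasing and $a\le1/K$,
\[
Q_r\ge Q_0+\frac1K\sum_{k<r'}z_k\ge Q_0+a(v_{r'}-v_0)\ge\max\{av_{r'}/2,\ av_{r'}-20gz_0\}.
\]
As $v_r\le v_{r'}+2Kz_r$, the second term gives $Q_r\ge av_r-21gz_r$. This proves \eqref{eq:second}.

For $1\le k\le r$, agent $u$ is not safe at $t_k$, because Rule~2 was not used. Since $Q_k\ge0$, this forces $z_{k-1}\le x(t_k+1-g)<0.55v_k$. Hence $v_{k-1}\ge0.45v_k$. It follows that $Q_r\ge\frac a2(0.45)^{2K}v_r=bv_r$, which proves \eqref{eq:first}.
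\end{proof}

\section{Limits Without Merging}
\label{sec:lower}
The algorithm above sometimes replaces an agent's chores by fewer chores. We now show that beating $2-1/n$ requires permission to do so for every agent.

\begin{theorem}
\label{thm:lower}
For every $n\ge2$, the optimal MMS factor of deterministic prediction-free algorithms that use bundle-level upgrades with no merging for agent $1$ is $2-1/n$. The lower bound holds on monotone instances with positive costs.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:rr} gives the upper bound. Suppose that an algorithm maintains $\beta$-MMS with $1\le\beta<2-1/n$. Choose $\eta\in(0,1/2)$ and $\theta<1$ with $(\beta-1)(1+\eta)n/(n-1)<\theta$. Let $T$ be a large integer.

\paragraph{Costs.}
There are $T$ \emph{initial} chores, with $c_1(d_t)=1+\eta2^{t-T}$. We also consider interrupting them with \emph{final} chores, each costing agent $1$ at least $2$. In that case the instance stops as soon as she receives a final chore.

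An agent $i\ge2$ is \emph{blocked} if she received one of the preceding $n-1$ chores on its arrival. If she is not blocked, set $c_i(d_t)=8n(c_i(D^{(t-1)})+1)$. If she is blocked by a chore that costs her $Q$, set $c_i(d_t)=Q(1+\frac1{4n})$. These costs are positive and nondecreasing.

\paragraph{No exchange is possible.}
We show by induction that no old chore changes owner and no blocked agent receives a chore. Assume this holds before time $t$. We claim that if agent $i$ gives up a set $X$ of her chores and gains a nonempty set $Y$ containing the latest chore of $X\cup Y$, then $c_i(Y)>c_i(X)$. For $i=1$, we additionally assume $|Y|\ge|X|$.

For $i\ge2$, each chore costs more than all the older chores she holds. This is clear if she was not blocked when it arrived. If she was blocked, those older chores total less than $Q(1+\frac1{8n})$. For $i=1$, subtract $1$ from each cost. The remainder for the latest chore then exceeds the sum of the remainders for all earlier initial chores, and $X$ contains only initial chores. This proves the claim.

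Let $r,h$ witness the update at time $t$. By the claim, $d_t$ lies in no $R_i$, so $h=d_t$. The sets $R_i$ thus partition the old chores. If any old chore changed owner, the recipient of the latest such chore would contradict the claim.

Finally, a blocked recipient would have cost at least $2Q$. Her MMS is less than $Q(1+\frac1{2n})$: put the at most $n$ chores from the blocking chore onward in separate bundles, and add all earlier chores to one of them. Her ratio would exceed $4n/(2n+1)>\beta$. This completes the induction. In particular, agent $1$ receives at least one of any $n$ consecutive chores.

\paragraph{The final chores.}
Suppose that after $M\le T$ initial chores, agent $1$ holds $k$ chores and the last $q\le n-1$ arrivals went to others. Append final chores with costs
\[
p_j=c_1(d_{M+j})=\frac{c_1(D^{(M+j-1)})}{n-1}+2=p_1\Big(\frac n{n-1}\Big)^{j-1}.
\]
She receives some $d_{M+j}$ with $j\le n-q$, and her MMS is then $p_j$. To see this, put $d_{M+j}$ alone and put the earlier final chores in distinct bundles among the other $n-1$. Then add each initial chore to the cheapest of those $n-1$ bundles, whose cost is at most $p_j-2$.

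By Bernoulli's inequality,
\[
\beta-1\ge\frac k{p_j}\ge\frac k{p_1}\Big(1-\frac1n\Big)^{n-q-1}\ge\frac{k(q+1)}{np_1}.
\]
Since $p_1\le(1+\eta)M/(n-1)+2$, there is an integer $M_0\ge1$, independent of $T$, such that
\begin{equation}
\label{eq:gap}
k(q+1)\le\theta M\qquad\text{whenever }M_0\le M\le T.
\end{equation}

\paragraph{The contradiction.}
Return to the uninterrupted initial sequence, and let $L=\lfloor T/n\rfloor$. For $k\le L$, agent $1$ receives her $k$th chore at a time $\tau_k$ with $k\le\tau_k\le nk$. For $M_0\le k<L$, applying \eqref{eq:gap} at $M=\tau_{k+1}-1$ gives $k(\tau_{k+1}-\tau_k)\le\theta\tau_{k+1}$. Hence
\[
L\le\tau_L\le nM_0\prod_{k=M_0}^{L-1}\frac k{k-\theta}=O(L^\theta),
\]
with a constant independent of $T$. This fails for large $T$.
\end{proof}

\section{Conclusion}
The factor $2-1/n$ remains optimal under bundle-level upgrades if one agent's chores cannot be merged. Without that restriction, a factor bounded away from $2$ is achievable on monotone instances. We have not extended the algorithm to arbitrary arrival orders: its analysis uses that each chore costs every agent at least as much as the earlier ones. Removing this assumption and obtaining a substantial value of $\eps$ remain open.

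\appendix
\section{Omitted Proof in Section~\ref{sec:algorithm}}
\label{app:surplus}

\begin{proof}[Proof of Lemma~\ref{lem:surplus}]
Suppose that $e_k<z_{k-2}$ for $K$ consecutive indices $k$. Rename the corresponding services of $u$ as $T_0<T_1<\dots<T_K$. All of them use Rule~4. A gap of at least $g$ steps would give $e_k\ge z_k$, so $T_m-T_{m-1}=g-1$ for every $m\ge1$. Thus the head has age $g-1$ at each of $T_1,\dots,T_K$, and yet Rule~3 is impossible there.

Let $W_m$ be the window of $g-2$ steps strictly between $T_{m-1}$ and $T_m$. Since $u$ holds the head at $T_m$, the other $g-2$ bundles then in the queue were all served in $W_m$. So the steps of $W_m$ serve exactly these bundles, once each. In particular, no feed occurs in $[T_0,T_K]$.

\paragraph{Step 1: the reserve is not replaced in $W_2,\dots,W_K$.}
Suppose it is replaced in $W_m$, where $m\ge2$. Then $T_m\le w+g$ at step $T_m$. The bundle that was the reserve at $T_{m-1}$ is served in $W_m$, so it is in the queue at $T_m$. The reserve $R$ at $T_m$ is therefore a different bundle. It was served at some $\tau\in W_{m-1}$ and has not changed since.

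At step $T_m$, let each queue agent point to the holder of a queue bundle that is cheapest for her. Let $G$ be a cycle of pointers, possibly a loop, and consider giving each member the bundle she points to. Fix $j\in G$, and let $\lambda$ be her new cost. Then
\[
S_j(T_m-1)\ge(g-1)\lambda+c_j(R).
\]
Suppose she is not safe at $T_m$. Since $T_m+1-g=T_{m-1}$, we get $x_j(T_{m-1})<0.55\lambda$. The bundle of $u$ costs her at least $\lambda$. Apart from chore $T_{m-1}$, it contains only chores that arrived by step $T_{m-2}<\tau$. As chore $\tau$ lies in $R$, Lemma~\ref{lem:compare} gives
\[
0.45\lambda\le5x_j(\tau)+5S_j(\tau)/g\le285\,c_j(R).
\]
Hence $c_j(R)\ge a\lambda$, and $j$ is ready. Every member of $G$ is thus safe or ready, so Rule~3 is possible at $T_m$, a contradiction.

It follows that $s$ and $w<T_1$ are fixed throughout $[T_1,T_K]$. Since $T_9\ge T_1+7g$, every step in $[T_9,T_K]$ is stalled, and no bundles change hands in this interval. Each queue agent other than $u$ is served exactly once per window there. She is not safe when served, since otherwise the reserve would be replaced.

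\paragraph{Step 2: the costs of $s$ jump.}
Let $X=\{T_{K-3},T_{K-1}\}$, a pair in the bundle of $u$. Our assumption on the last gap gives
\[
x_u(T_K-1)<x_u(T_{K-1})+x_u(T_{K-3})=c_u(X).
\]
Step $T_K-1$ is stalled, so \eqref{eq:cover} must fail for $X$ at that step. Put
\[
Y=x_s(T_{K-1}),\qquad V=\sum_{t=T_{K-3}}^{T_{K-1}-1}x_s(t)\ge2(g-1)x_s(T_{K-3}).
\]
The failure implies $(g+1)(Y+x_s(T_{K-3}))>V+(g-1)Y$. Therefore $2Y>\big(1-\frac{g+1}{2(g-1)}\big)V\ge0.4V$, and so $V<5Y$.

\paragraph{Step 3: some agent finds the earlier chores small.}
For each of the $g-2$ queue agents other than $u$, consider the gap between her services in $W_{K-1}$ and $W_K$. These gaps average $g-1$ and are at most $g+1$, so their shortfalls from $g+1$ sum to $2(g-2)$. At least $g/4-1$ of these agents are served in $[T_{K-1}-g/2,\,T_{K-1}-g/4]$. One of them, say $i$, has shortfall at most $8$.

Let $\sigma_1,\sigma_2,\sigma_3$ be her services in $W_{K-2},W_{K-1},W_K$. Then $\sigma_3-\sigma_2\ge g-7$ and $\sigma_3\ge T_{K-1}+g/2-7$. Write $y_1=x_i(\sigma_1)$ and $y_2=x_i(\sigma_2)$, and let $\ell$ be her cost just before $\sigma_2$.

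At least $g/4$ terms of $V$ are at least $x_s(\sigma_2)$. So the pair $\{\sigma_1,\sigma_2\}$ costs $s$ at most $8V/g\le40Y/g$. At step $T_{K-1}+50$, the right side of \eqref{eq:cover} is at least $51Y$, and this pair satisfies \eqref{eq:cover}. The step is stalled, so $x_i(T_{K-1}+50)>y_1+y_2$. Using \eqref{eq:first} at $\sigma_2$ and monotonicity, we obtain
\[
S_i(\sigma_3)\ge(g-1)\ell+(g-6)y_2+(g/2-56)y_1.
\]
Agent $i$ is not light at $\sigma_2$, which with \eqref{eq:first} gives $y_2\le2\ell$. She is not light at $\sigma_3$ either, so $S_i(\sigma_3)<(g+1)(\ell+y_2)$. Together these give $(g/2-56)y_1\le2\ell+7y_2\le16\ell$. Hence
\[
y_1\le40\ell/g.
\]

\paragraph{Step 4: this agent was ready at $T_{20}$.}
Let $\ell'$ be her cost at step $T_{20}$, and put $\xi=x_i(T_{20})$. Strictly between $T_{20}$ and $\sigma_2$ she receives at most $K$ chores, each of cost at most $y_1$. Thus $\ell'\ge\ell-Ky_1\ge\ell/2$. Moreover, $\sigma_1-T_{20}\ge177(g-1)\ge29\cdot6g$, so Lemma~\ref{lem:growth} gives $\xi\le2^{-29}y_1$. Consequently,
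\begin{equation}
\label{eq:small}
20g\,\xi\le1600\cdot2^{-29}\ell'\le a\ell'/2.
\end{equation}

Let $\sigma$ be her service in $W_{13}$, and let $\ell''$ be her cost just before it. Since $\sigma\le T_{20}-6g$, Lemma~\ref{lem:growth} gives $x_i(\sigma)\le\xi/2$. She is served once in each of $W_{13},\dots,W_{20}$, so $\ell'\le\ell''+8\xi$. Applying \eqref{eq:second} at $\sigma$ yields
\[
S_i(T_{20}-1)\ge(g-1+a)\ell''-\tfrac{21}2g\,\xi\ge(g-1+a)\ell'-20g\,\xi.
\]
By \eqref{eq:small}, agent $i$ is ready at $T_{20}$. Rule~3 is therefore possible at that step with $G=\{i\}$, a contradiction.
\end{proof}

\end{document}
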